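\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Ord}{\textup{(O)}}
\DeclareMathOperator{\lt}{lt}
\newcommand{\seeproof}[1]{\noindent\textit{Proof.} See Appendix~\ref{#1}.\par}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\title{Which Losses Certify Closure in Representation Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Closure of a parameter gradient flow on its output is defined by a test over
all losses. We ask which smaller families give the same verdict for every
analytic model of constant rank. For the regression losses $\|z-y\|_s^s$ with
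$s\ge2$ and at least two outputs, the answer is arithmetic: one exponent
suffices exactly when it is irrational. The targets $y$ may be confined to any
nonempty open set. A set of rational exponents suffices exactly when it is
infinite. No finite-dimensional linear space of analytic losses suffices. For
each such space there is a nonclosed model whose mobility is the identity along
every tested trajectory. Polynomial losses do suffice once the gradient-Lie
rank is bounded, and we determine the least sufficient degree within a factor
of eight. At fixed representation rank $q\ge2$ it grows like the $q$th root of
the Lie rank.
\end{abstract}

\section{Introduction}
Let $\phi$ map an open subset of $\R^D$ to $\R^d$. Training a loss $f$ of the
output $z=\phi(\theta)$ by Euclidean gradient flow gives
\begin{equation}\label{eq:flow}
 \dot\theta=-D\phi(\theta)^T\nabla f(z),\qquad
 \dot z=-M(\theta)\nabla f(z),\qquad M=D\phi\,D\phi^T .
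\end{equation}
The flow closes at an initialization if the mobility $M$ is one function of $z$
along the trajectories of all losses \cite{intrinsic,tao}. Tao~\cite{tao}
showed that the choice of test losses matters. Every submersion passes all
linear tests, whereas quadratic tests expose a particular nonclosed example.

We turn this into a question about the losses. Say that a family
\emph{certifies closure} if every analytic model of constant rank that closes
for this family closes for all losses. Is there one regression loss that
certifies closure when only its target is varied?

A dimension count suggests that there is none. Such trajectories sweep out a
set of dimension at most $d+1$, while the set reachable under all losses can
have arbitrarily large dimension. The suggestion is right for
$\|z-y\|_2^2$, $\|z-y\|_3^3$ and $\|z-y\|_{22/7}^{22/7}$. It is wrong for
$\|z-y\|_\pi^\pi$.

\paragraph{Results and reading guide.}
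Theorem~\ref{thm:main} classifies the sets of exponents that certify closure.
Its positive half rests on Theorem~\ref{thm:indep}, by which the trajectories
of an irrational power loss satisfy no common iterated-integral identity. Its
negative half is a case of Theorem~\ref{thm:fool}, which also covers all
quadratic losses and cross-entropy. Theorem~\ref{thm:degree} gives the
polynomial degree needed for models of bounded size. Earlier work is discussed
in Section~\ref{sec:related}, and the appendices contain the proofs.

\section{Problem Setting and Definitions}
Throughout, $d\ge2$. A \emph{regular model} is a real-analytic $\phi$ together
with a point $\theta_0$ near which $D\phi$ has constant rank $q$. The number
$D$ of parameters is arbitrary. Put $z_0=\phi(\theta_0)$ and
$X_i=\nabla\phi_i$.

\begin{definition}[Closure for a family \cite{tao}]
Let $\F\subset\mathcal C^2(\R^d)$. A model has property $\Ord_\F$ if there are
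a neighborhood $U$ of $\theta_0$ and a map $K:\R^d\to\R^{d\times d}$, of any
regularity, with the following property. For each $f\in\F$, the solution of
\eqref{eq:flow} from $\theta_0$ satisfies $M=K\circ\phi$ until it leaves $U$.
For $\F=\mathcal C^2(\R^d)$ we write $\Ord$.
\end{definition}

\begin{definition}[Certifying family]
The family $\F$ \emph{certifies closure} if $\Ord_\F$ implies $\Ord$ for every
regular model with values in $\R^d$.
\end{definition}

Let $p$ be the dimension at $\theta_0$ of the Lie algebra generated by the
$X_i$. We do not assume that this Lie rank is locally constant. By Nagano's
theorem~\cite{nagano}, each orbit of a family of analytic vector fields is an
immersed analytic manifold whose tangent spaces are the values of the generated
Lie algebra. Hence arbitrarily small neighborhoods $U$ of $\theta_0$ contain a
closed connected $p$-dimensional leaf $L\ni\theta_0$, in which all trajectories
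stay until they leave $U$.

If $q=0$, then $M=0$ and $\Ord$ holds, so assume $q>0$. Number the outputs so
that $X_1,\dots,X_q$ are independent at $\theta_0$. Write $\Sigma$ for the
local image of $\phi$, a manifold of dimension $q$.

\begin{lemma}[The mobility defect]\label{lem:defect}
Fix a complement $W$ of $\ker M(\theta_0)$ in $\R^d$. The time-one endpoints
of the linear losses $g^Tz$, for small $g\in W$, form an analytic section
$\sigma$ of $\phi$ over a neighborhood of $z_0$ in $\Sigma$. Put
\[
 R=M-M\circ\sigma\circ\phi ,
\]
and take $U$ inside the domain of $R$. Then $\Ord$ holds if $R$ vanishes on a
nonempty open subset of $L$. It also holds if
$X_{i_1}\cdots X_{i_n}R(\theta_0)=0$ for all $n\ge1$ and all
$i_1,\dots,i_n\le q$.
\end{lemma}
\seeproof{pf:defect}

\section{Complete classification for power regression losses}
For $S\subset[2,\infty)$ and $Y\subset\R^d$, put
\[
 f_{s,y}(z)=\frac1s\sum_{i=1}^d|z_i-y_i|^s,\qquad
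 \F_{S,Y}=\{f_{s,y}:s\in S,\ y\in Y\}.
\]
The bound $s\ge2$ makes these losses $\mathcal C^2$. Given $Y$, a model
\emph{passes} the exponent $s$ if it closes for the family $\F_{\{s\},Y}$.

\begin{theorem}[Exponent classification]\label{thm:main}
Let $Y\subset\R^d$ be open and nonempty. The family $\F_{S,Y}$ certifies
closure if and only if $S$ is infinite or contains an irrational number. More
precisely:
\begin{enumerate}
\item[(a)] A regular model without $\Ord$ passes only finitely many exponents,
and all of them are rational.
\item[(b)] For every finite set $S$ of rational exponents, some regular model
without $\Ord$ closes for $\F_{S,\R^d}$.
\end{enumerate}
\end{theorem}

In particular, the wide matrix classification of \cite[Theorem~3.1]{tao} and
the analytic case of the invariant-metric converse \cite[Theorem~4.2]{tao}
remain true when the tests are restricted to one irrational exponent and a
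small ball of targets.

\subsection{From closure tests to iterated integrals}
After translating and reflecting the outputs and shrinking $Y$, we may assume
that $z_0=0$ and $Y\subset(-\infty,0)^d$. Choose $W$ to contain a vector with
positive entries. Irrationality is used twice. Its first use is to let the
scale of each coordinate of the loss vary independently of its target.

\begin{lemma}[Freeing the weights]\label{lem:weights}
Suppose a regular model passes one irrational exponent, or infinitely many
exponents. Then there is an irrational $\beta$ such that, for all
$g,\eta\in\R^d$, the defect $R$ vanishes along the local solution of
\begin{equation}\label{eq:weighted}
 \dot\theta=-\sum_{i=1}^d g_i\,(1+\eta_i\phi_i(\theta))^\beta X_i(\theta),
 \qquad\theta(0)=\theta_0 .
\end{equation}
\end{lemma}
\seeproof{pf:weights}

At small scales the mobility in \eqref{eq:weighted} freezes to a symmetric
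positive definite $q\times q$ matrix $A$. The limiting system is
\begin{equation}\label{eq:frozen}
 \dot x=w,\qquad \dot w_j=\beta\,\frac{(Aw)_j}{r_j}\,w_j,\qquad r=Ax .
\end{equation}
Thus $\dot x_j$ is a constant multiple of $|r_j|^\beta$. For a word
$\mathbf i=i_1\dots i_n$, write
\[
 S_{\mathbf i}(t)=\int_{0<t_1<\dots<t_n<t}dx_{i_1}(t_1)\cdots dx_{i_n}(t_n).
\]

\begin{theorem}[No iterated-integral identity]\label{thm:indep}
Let $A$ be symmetric positive definite and let $\beta$ be irrational. Suppose
a finite real combination $\sum c_{\mathbf i}S_{\mathbf i}(t)$ vanishes for
small $t>0$ on every solution of \eqref{eq:frozen} with
$r(0)\in(0,\infty)^q$. Then every $c_{\mathbf i}$ is zero.
\end{theorem}
\seeproof{pf:indep}

The model determines $A$, so a statement for generic $A$ would not suffice.

\subsection{Rational primitives of the frozen flow}
The second use of irrationality is algebraic. Let $\Bbbk\supset\R$ be a field,
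and let $F=\Bbbk(x,w)$ be the rational function field in $2q$ variables. Define
$\Bbbk$-linear derivations by
\[
 \partial_ix_j=\delta_{ij},\qquad
 \partial_iw_j=\beta A_{ij}\frac{w_j}{r_j},\qquad
 \xi=\sum_iw_i\partial_i .
\]
Then $\xi$ is differentiation along \eqref{eq:frozen}. It raises the degree in
$w$ by one and lowers the degree in $x$ by one. The \emph{graph} of $A$ joins
$i\ne j$ when $A_{ij}\ne0$. We call $A$ \emph{coupled} if $q\ge2$ and this
graph is connected. In this subsection $\beta$ is irrational, and $e_i$
denotes a standard basis vector.

\begin{lemma}[No poles on the axes]\label{lem:axes}
Let $A$ be coupled. Suppose $\Phi\in F$ is homogeneous in $w$ and
$\xi\Phi\in\Bbbk(x)[w]$. Write $\Phi=P/Q$ in lowest terms over $\Bbbk(x)[w]$.
Then $Q(x,e_i)\ne0$ for every $i$.
\end{lemma}
\seeproof{pf:axes}

\begin{lemma}[One edge]\label{lem:edge}
In Lemma~\ref{lem:axes}, let $q=2$. If $\Phi$ has degree $0$ in $w$, then
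$\Phi\in\Bbbk(x)$. If it has degree $-1$, then $\Phi=0$.
\end{lemma}
\seeproof{pf:edge}

\begin{lemma}[One coupled block]\label{lem:block}
Let $A$ be coupled. If $\Phi\in F$ and $\xi\Phi=b+\sum_ia_iw_i$ with
$b,a_i\in\Bbbk[x]$, then $\Phi\in\Bbbk[x]$.
\end{lemma}
\seeproof{pf:block}

\begin{proposition}[Only exact forms have rational primitives]\label{prop:prim}
Let $\Bbbk=\R$, and let $A$ be any symmetric positive definite matrix. Let
$C\subset F$ be the field generated over $\R$ by the differences
$x_i/w_i-x_j/w_j$, where $i,j$ are isolated vertices of the graph. If
$\Phi\in F$ and $\xi\Phi=\sum_ia_iw_i$ with $a_i\in C[x]$, then $\Phi\in C[x]$,
and $\sum_ia_i\,dx_i$ is its differential over $C$. Moreover $\ker\xi=C$.
\end{proposition}
\seeproof{pf:prim}

\noindent\textit{Proof of Theorem~\ref{thm:main}.} See Appendix~\ref{pf:main}.

\section{Nonclosed models that pass a whole loss family}
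\begin{definition}[Finite type]
A family $\F$ has \emph{finite type} if there are an open ball $B$ about
$0\in\R^d$ and a finite-dimensional space $V$ of analytic one-forms on $B$ with
the following property. For each $f\in\F$, some nonzero member of $V$
annihilates the velocity of the solution of $\dot z=-\nabla f(z)$, $z(0)=0$,
until it leaves $B$.
\end{definition}

\begin{proposition}[Families of finite type]\label{prop:type}
The following families, and their finite unions, have finite type: any
finite-dimensional linear space of analytic losses, and $\F_{\{s\},\R^d}$ for
any rational $s\ge2$.
\end{proposition}
\seeproof{pf:type}

The first case includes the space $\Pol_k$ of polynomials of degree at most
$k$. It also includes cross-entropy on the logits of a fixed number of samples,
with arbitrary labels and sample weights.

\begin{theorem}[Finite type never certifies]\label{thm:fool}
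Let $\F$ have finite type. There is an analytic submersion $\phi$, defined near
a point $\theta_0$ of some $\R^D$, such that $M=I_d$ along the trajectory of
every $f\in\F$ and yet $\Ord$ fails. Its gradient-Lie rank can be taken to be
$D$ everywhere.
\end{theorem}
\seeproof{pf:fool}

The output of this model trains exactly like that of a linear model under every
tested loss. Its hidden parameters record a matrix of line integrals of the
output path. The mobility responds to the determinant of that matrix, which
vanishes on all tested paths.

\section{What polynomial losses test at bounded Lie rank}
For $q\ge2$ and $h\ge1$, let $\kappa(q,h)$ be the least $k\ge1$ such that
$\Ord_{\Pol_k}$ implies $\Ord$ for all regular models of representation rank
$q$ and Lie rank $p\le q+h$. The dimensions $d$ and $D$ are unrestricted.

\begin{theorem}[The certifying degree]\label{thm:degree}
Let $j$ be the least positive integer with $\binom{q+j}{q}\ge h+2$. Then
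\[
 \frac{j+1}4<\kappa(q,h)\le 2j+1 .
\]
In particular $\kappa(q,h)=\Theta(h^{1/q})$ for fixed $q$, and cubic losses
suffice whenever $p<2q$.
\end{theorem}
\seeproof{pf:degree}

The bound does not involve the length of the brackets needed to span the leaf.
That length is unbounded already for $q=2$ and $p=3$
\cite[Proposition~5.1]{tao}.

\section{Related Work}\label{sec:related}
\paragraph{Closure and restricted tests.}
Property $\Ord$ is the intrinsic dynamic property of Marcotte, Peyr\'e and
Gribonval~\cite{intrinsic}, who build on the Lie-algebraic treatment of
conservation laws in \cite{conservation}. The closest work is
\cite[Section~6]{tao}. It introduces $\Ord_\F$, shows that linear losses do not
certify closure, and gives quadratic witnesses for specific models.
Theorem~\ref{thm:fool} shows that quadratic witnesses need not exist. The
section in Lemma~\ref{lem:defect} and the passage from words to Taylor
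coefficients come from \cite[Lemma~2.5 and Proposition~4.9]{tao}. The necessity
arguments there construct losses adapted to the model. Our certifying families
are fixed in advance.

\paragraph{Universal inputs.}
Control theory has parallel questions for open-loop inputs.
Sussmann~\cite{sussmann} proved that generic smooth inputs are universal for
observing a given analytic system. Sontag and Wang~\cite{sw} showed that one
smooth input, but no single analytic input, is universal for all analytic
systems. Sontag, Wang and Megretski~\cite{swm} compare steps and pulses for
identifying generic bilinear systems. Lerario, Rizzi and Tiberio~\cite{lrt}
prove that polynomial controls of bounded degree reach every point of a given
Carnot group. Here the input is a gradient feedback through the unknown model,
and a test compares mobilities only where two output paths meet.

\paragraph{Identities among iterated integrals.}
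Prei\ss~\cite[Section~4]{preiss} shows that the paths lying on some
hypersurface of given degree are cut out by signature equations.
Hakavuori~\cite{hakavuori} shows that trajectories of polynomial ODEs lift to
abnormal curves in Carnot groups. The determinant in Theorem~\ref{thm:fool}
follows the same elimination principle. Theorem~\ref{thm:indep} goes in the
opposite direction. Its proof uses the minimal-relation argument of
Deneufch\^atel, Duchamp, Minh and Solomon~\cite{ddms}, and the new input is
Proposition~\ref{prop:prim}. We also use the Chen--Fliess
expansion~\cite{fliess}, Darboux polynomials, and pole counts familiar from
symbolic integration~\cite{bronstein}. The degree doubling in
Theorem~\ref{thm:degree} is the mechanism behind regularity bounds for squares
of ideals of points~\cite{chandler}.

\section{Discussion and Limitations}
All statements concern exact closure, locally and in continuous time.
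Theorem~\ref{thm:main} gives no lower bound on the discrepancy that an
irrational exponent reveals, so it does not provide a robust numerical test.
The positive results use analyticity and constant representation rank. The
models in Theorem~\ref{thm:fool} are constructed for the purpose, and we do not
claim that a standard architecture behaves like them. The lower bound in
Theorem~\ref{thm:degree} counts the Lie rank at the initialization, which in
those examples need not be locally constant. The exact value of $\kappa(q,h)$
remains open.

\appendix
\section{Proofs of the analytic reductions}

\subsection{Proof of Lemma~\ref{lem:defect}}\label{pf:defect}
\begin{proof}
The time-one output of the loss $g^Tz$ is analytic in $g$. Its derivative at
$g=0$ is $-M(\theta_0)$, which maps $W$ isomorphically onto $T_{z_0}\Sigma$.
The inverse function theorem gives $\sigma$. If $R|_L=0$, then $\Ord$ holds
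with $K=M\circ\sigma$. Since $L$ is connected and $R$ is analytic, vanishing on
an open subset of $L$ is enough.

For the last claim, note that $R(\theta_0)=0$. Every $X_i$ is an analytic
combination of $X_1,\dots,X_q$, so these $q$ fields and their brackets contain
a local frame of $TL$. Each coordinate derivative on $L$, of any order, is a
combination of products of frame fields. Each such product is a combination of
words in $X_1,\dots,X_q$. Hence the Taylor series of $R|_L$ at $\theta_0$ is
zero.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weights}}\label{pf:weights}
\begin{proof}
Powers and inequalities of vectors are taken coordinatewise. Let
$E_\beta(g,\eta)$ be the time-one endpoint of \eqref{eq:weighted}. It is
analytic near $(0,0)$, and the solution at time $t$ is $E_\beta(tg,\eta)$.
Write
\[
 R(E_\beta(tg,\eta))=\sum_nT_n(\beta,g,\eta)\,t^n .
\]
The coefficient $n!\,T_n$ is obtained by applying the vector field $n$ times to
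$R$ and evaluating at $\theta_0$. Since $\phi(\theta_0)=0$, it is a polynomial
in $(\beta,g,\eta)$. We first show that if the model passes $s=\beta+1$, then
\begin{equation}\label{eq:Tn}
 T_n(\beta,\eta^{-\beta},\eta)=0\qquad\text{for all $n$ and all small }\eta>0 .
\end{equation}

Let $\theta(y,t)$ be the trajectory of $f_{s,y}$, and let $U$ be a small
neighborhood on which the test is passed. Let $\mathcal T$ be the set of
$(y,t)$ with $y<0$ and $t>0$ for which the path on $[0,t]$ lies in
$U\cap\{\phi>y\}$. This set is open and connected, and $\theta$ is analytic on
it. Choose an open subset of $\mathcal T\cap\{y\in Y\}$ on which
$\phi\circ\theta$ has constant rank. There $M\circ\theta$ is constant on the
fibers of $\phi\circ\theta$, so $(\phi,M)\circ\theta$ has rank at most $q$.
Its minors are analytic, so this bound holds on all of $\mathcal T$.

For small $\delta>0$, define
\[
 \Theta(g,\epsilon)=E_\beta(g,\epsilon g^{-1/\beta})\quad\text{on}\quad
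 \mathcal D=\{g\in(0,\delta)^d,\ |\epsilon|<\delta\min_ig_i^{1/\beta}\}.
\]
The set $\mathcal D$ is connected and $\Theta$ is analytic. For $\epsilon>0$,
substitution gives
$\Theta(g,\epsilon)=\theta(-g^{1/\beta}/\epsilon,\epsilon^\beta)$. Hence
$(\phi,M)\circ\Theta$ has rank at most $q$ for $\epsilon>0$, and therefore on
all of $\mathcal D$.

At $\epsilon=0$, the map $\Theta$ is the endpoint map of the linear losses.
Take a small positive $g_0\in W$. Near $(g_0,0)$, the restriction of
$\phi\circ\Theta$ to $W\times\{0\}$ is a local diffeomorphism onto $\Sigma$.
So $\phi\circ\Theta$ is a submersion onto $\Sigma$ whose connected local fibers
all meet $W\times\{0\}$. By the rank bound, $M\circ\Theta$ is constant on these
fibers, and so is $R\circ\Theta$. The latter vanishes on $W\times\{0\}$. It
therefore vanishes near $(g_0,0)$, and hence on $\mathcal D$. Taking
$g=t\eta^{-\beta}$ and $\epsilon=t^{1/\beta}$ proves \eqref{eq:Tn}.

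The substitution in \eqref{eq:Tn} sends the monomial $g^a\eta^b$ to
$\eta^{b-\beta a}$. Power functions with distinct exponent vectors are linearly
independent on any open set. If $\beta$ is irrational, these exponent vectors
are distinct, so $T_n(\beta,\cdot,\cdot)=0$. Suppose instead that infinitely
many exponents are passed. For fixed $n$, two monomials of $T_n$ collide for
only finitely many $\beta$. Thus $T_n(\beta,\cdot,\cdot)=0$ for infinitely many
$\beta$, hence for all $\beta$, and we may choose any irrational one. In both
cases analyticity in $t$ completes the proof.
\end{proof}

\section{Proofs of the exponent classification}
We use two elementary facts. First, for $0\ne c\in\Bbbk(x)$ and
$n\in\mathbb Z^q$,
\begin{equation}\label{eq:residue}
 \partial_i(c\,w^n)=0\quad\Longrightarrow\quad
 n_j=0\ \text{ whenever }A_{ij}\ne0 .
\end{equation}
Indeed, the hypothesis says $\partial_ic/c=-\beta\sum_jn_jA_{ij}/r_j$. View
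both sides as rational functions of $x_i$. The $r_j$ with $A_{ij}\ne0$ have
distinct roots, because no two rows of $A$ are proportional. At the root of
$r_j$, the left side has an integer residue and the right side has residue
$-\beta n_j$.

Second, scaling a group of variables by $\lambda$ and expanding at
$\lambda=\infty$ writes any $\Phi\in F$ as a formal series
$\sum_{m\le m_0}\Phi_m$. Each \emph{component} $\Phi_m\in F$ is homogeneous of
degree $m$ in these variables, and our derivations act termwise.

\subsection{Proof of Lemma~\ref{lem:axes}}\label{pf:axes}
\begin{proof}
Assume $\Phi\ne0$. Both $P$ and $Q$ are homogeneous in $w$. The identity
$Q^2\xi\Phi=Q\,\xi P-P\,\xi Q$ shows that $Q$ divides $\xi Q$. Thus
\[
 \xi Q=\Bigl(\sum_i\lambda_iw_i\Bigr)Q,\qquad\lambda_i\in\Bbbk(x).
\]
An \emph{order} will mean a total order on the monomials $w^n$,
$n\in\mathbb Z^q$, compatible with multiplication. Write $\lt$ for the leading
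term, with its coefficient in $\Bbbk(x)$, and extend it multiplicatively to
fractions. Suppose $w_i$ is the largest variable. Comparing top terms gives
\begin{equation}\label{eq:lead}
 \partial_i\lt Q=\lambda_i\lt Q,\qquad
 \lt(\xi\Phi)=w_i\,\partial_i\lt\Phi\quad\text{if }\partial_i\lt\Phi\ne0 .
\end{equation}

Let $j$ be a neighbor of $i$. Consider the order that compares $-n_j$ first,
then $n_i$, then the other exponents. Its largest variable is $w_i$. If $w_j$
divided $Q$, then $\lt\Phi$ would contain a negative power of $w_j$. By
\eqref{eq:residue} and \eqref{eq:lead}, so would $\lt(\xi\Phi)$, which is
impossible. Hence $\lt Q$ is free of $w_j$ for this order.

By \eqref{eq:lead}, the leading terms of $Q$ for two orders with largest
variable $w_i$ have a ratio killed by $\partial_i$. By \eqref{eq:residue}, they
contain the same power of $w_j$. So for \emph{every} order with largest
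variable $w_i$, the term $\lt Q$ is free of $w_j$ for all neighbors $j$ of $i$.

Write $\deg_\Gamma$ for the total degree in the variables $w_l$, $l\in\Gamma$.
Let $j\notin\Gamma$ be a neighbor of some $i\in\Gamma$. Order monomials first
by $\deg_{\Gamma\cup\{j\}}$, then by $n_i$, then by the other exponents. The
largest variable is $w_i$, so $\deg_{\Gamma\cup\{j\}}Q=\deg_\Gamma Q$. Starting
from any one vertex $i$ and using connectedness, we find that $\deg_{\{i\}}Q$
is the total degree of $Q$. This says that $Q(x,e_i)\ne0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:edge}}\label{pf:edge}
\begin{proof}
The components of $\Phi$ with respect to $x$ satisfy the same hypotheses. We
may therefore assume that $\Phi$ is also homogeneous in $x$, and it suffices to
prove that $\Phi\in\Bbbk(x)[w]$. Put
\[
 \Delta=x_1w_2-x_2w_1,\qquad \mu=r_2/r_1,\qquad \nu=w_2/w_1,\qquad
 \vartheta=\mu\partial_\mu+\beta\nu\partial_\nu .
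\]
Direct computation gives
\begin{equation}\label{eq:planar}
 \xi\,G(\mu,\nu)=\frac{\Delta\det A}{r_1r_2}\,\vartheta G,\qquad
 \xi\Delta=\Lambda\Delta,\qquad
 \Lambda=\beta\Bigl(\frac{A_{11}w_1}{r_1}+\frac{A_{22}w_2}{r_2}\Bigr).
\end{equation}
For the second identity, use $x_1(Aw)_2-w_1r_2=A_{22}\Delta$ and
$x_2(Aw)_1-w_2r_1=-A_{11}\Delta$.

Let $Q_0\in\Bbbk[x,w]$ be an irreducible factor of the denominator of $\Phi$
that involves $w$. It is homogeneous in $x$ and in $w$. By
Lemma~\ref{lem:axes} it is not a multiple of $w_1$ or $w_2$, so it is prime in
the $\xi$-stable ring $\Bbbk[r^{\pm1},w^{\pm1}]$. Since $Q$ divides $\xi Q$,
the factor $Q_0$ divides $\xi Q_0$ in $\Bbbk(x)[w]$. By Gauss's lemma it does
so in this ring too. Up to a unit, $Q_0$ is a polynomial $G(\mu,\nu)$. By
\eqref{eq:planar}, $G$ divides $\Delta$ or $\vartheta G$.

Suppose $G$ divides $\vartheta G$. The quotient is a Laurent polynomial in
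$\mu,\nu$. Every monomial of $\vartheta G$ occurs in $G$, so comparing highest
and lowest degrees shows that the quotient is constant. Then $a+\beta b$ is the
same for all monomials $\mu^a\nu^b$ of $G$. As $\beta$ is irrational, $G$ is a
monomial and hence a unit, a contradiction. Therefore $Q_0$ is proportional to
the irreducible polynomial $\Delta$.

Thus $\Phi=P/\Delta^l$, where $P\in\Bbbk(x)[w]$ is homogeneous in $x$ and in
$w$. Suppose that $l\ge1$ and $\Delta\nmid P$. Then $P(x,x)\ne0$. Since
$\xi\Phi=(\xi P-l\Lambda P)/\Delta^l$, we have $\xi P=l\Lambda P$ at $w=x$. On
the other hand, at $w=x$ the system \eqref{eq:frozen} reads $\dot x=x$,
$\dot w=\beta w$. Euler's identity gives $\xi P=(\deg_xP+\beta\deg_wP)P$
there. So $\Lambda(x,x)$ is constant. But $A_{12}\ne0$, so $x_1$ is not
proportional to $r_1$, and $\Lambda(x,x)$ has a pole along $r_1=0$. This
contradiction proves $\Phi\in\Bbbk(x)[w]$.
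\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}\label{pf:block}
\begin{proof}
A function satisfying the hypotheses of Lemma~\ref{lem:axes} can be restricted
to any nonzero coordinate subspace of $w$. Restriction commutes with $\xi$,
because $w_l$ divides $\xi w_l$.

Suppose $\Psi\ne0$ is homogeneous of degree $m$ in $w$ and $\xi\Psi=0$.
Lemma~\ref{lem:axes} applies to both $\Psi$ and $1/\Psi$, so
$\Psi(x,e_i)\ne0$. Restriction to the $i$th axis gives
$\partial_i(\Psi(x,e_i)w_i^m)=0$. Since $A_{ii}\ne0$, \eqref{eq:residue} gives
$m=0$. We have shown:
\begin{equation}\label{eq:integral}
 \text{a nonzero homogeneous element of $\ker\xi$ has degree $0$ and is
 nonzero at each $w=e_i$.}
\end{equation}

The components of $\Phi$ with respect to $w$ satisfy $\xi\Phi_{-1}=b$,
$\xi\Phi_0=\sum a_iw_i$, and $\xi\Phi_m=0$ otherwise. By \eqref{eq:integral},
$\Phi=\Phi_{-1}+\Phi_0$.

Let $\{i,j\}$ be an edge, and restrict both components to the
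$(w_i,w_j)$-plane. Adjoin the other $x_l$ to $\Bbbk$, and translate
$(x_i,x_j)$ so that $r_i$ and $r_j$ become linear. This is the setting of
Lemma~\ref{lem:edge} for a principal $2\times2$ submatrix of $A$. The
restriction of $\Phi_{-1}$ is therefore zero. Hence $b=0$, and
\eqref{eq:integral} gives $\Phi_{-1}=0$. The same lemma gives
$\Phi_0(x,e_i)=\Phi_0(x,e_j)$.

By connectedness, $G(x)=\Phi_0(x,e_i)$ does not depend on $i$. Restriction to
the axes gives $\partial_iG=a_i$ for all $i$, so $G$ is a polynomial. Finally,
$\Phi_0-G$ lies in $\ker\xi$ and vanishes at $w=e_i$. By \eqref{eq:integral} it
is zero.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:prim}}\label{pf:prim}
\begin{proof}
At an isolated vertex, $\xi(x_i/w_i)=1-\beta$. Hence $\xi C=0$. The $x_i$ and
the $x_i/w_i$ are algebraically independent, so $C[x]$ is a polynomial ring
over $C$. The equality $\ker\xi=C$ follows from the main assertion with all
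$a_i=0$. We prove that assertion by induction on the number of coupled blocks
of $A$.

\emph{No coupled block.} Then $A$ is diagonal, and the empty matrix is a
trivial case. Put $\alpha=1/(1-\beta)$, which is irrational, and
$t=\alpha x_1/w_1$. Then $\alpha x_i/w_i=t-t_i$ with distinct $t_i\in C$. We
have
\[
 F=C(t)(x),\qquad \xi t=1,\qquad \xi x_i=w_i=\frac{\alpha x_i}{t-t_i}.
\]
Expand $\Phi=\sum_n\varphi_n(t)x^n$ as an iterated Laurent series in $x$, with
$\varphi_n\in C(t)$. Let $b_{i,n}\in C$ be the coefficient of $x^n$ in
$x_ia_i$. The equation becomes
\[
 \varphi_n'+\alpha\varphi_n\sum_i\frac{n_i}{t-t_i}
 =\alpha\sum_i\frac{b_{i,n}}{t-t_i}.
\]
A pole of $\varphi_n$ of order $l\ge1$ would produce a pole of order $l+1$ on
the left, because its leading coefficient is multiplied by $-l$ or by
$-l+\alpha n_i$, and neither is zero. So $\varphi_n$ is a polynomial. If its
degree were $l\ge1$, the left side would have degree $l-1\ge0$ at infinity,
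because $l+\alpha\sum n_i\ne0$. So $\varphi_n\in C$, and
$b_{i,n}=n_i\varphi_n$. Hence $\Phi\in C[x]$, with partial derivatives $a_i$.

\emph{Inductive step.} Write $A=A'\oplus A''$ with $A'$ coupled. Accordingly
$F=F''(x',w')$ and $\xi=\xi'+\xi''$, and $C\subset F''$. The equation has the
form
\[
 \xi\Phi=b+\sum_ia_i'w_i',\qquad b=\sum_ja_j''w_j'',\qquad b,a_i'\in F''[x'].
\]
Expand $\Phi$ in components with respect to $w'$. The part of degree $m+1$ of
the left side is $\xi'\Phi_m+\xi''\Phi_{m+1}$. If $\Phi_{m+1}\in F''[x']$, then
Lemma~\ref{lem:block} over $\Bbbk=F''$ gives $\Phi_m\in F''[x']$. By descending
induction this holds for all $m$, so $\Phi=\Phi_0\in F''[x']$. Consequently
$\partial\Phi/\partial x_i'=a_i'$ and $\xi''\Phi=b$. Apply the inductive
hypothesis to the coefficient of each monomial in $x'$ in the last equation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:indep}}\label{pf:indep}
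\begin{proof}
Choose real polynomial one-forms $\omega_a$ on $\R^q$ that form a basis modulo
exact forms. For a word $\mathbf a$ in their indices, define along any smooth
path
\[
 J_\varnothing=1,\qquad J_{\mathbf aa}(t)=\int_0^tJ_{\mathbf a}\,\omega_a .
\]
The span of the functionals $P(x(0),x(t))J_{\mathbf a}(t)$, with $P$
polynomial, is closed under integration against polynomial one-forms. To see
this, write the form multiplying $J_{\mathbf a}$ as a combination of the
$\omega_a$ plus an exact form, treating $x(0)$ as a parameter. Integrate the
exact part by parts, and use induction on the length of $\mathbf a$. Hence
there are polynomials $P_{\mathbf a}$ such that, on all smooth paths,
\begin{equation}\label{eq:rewrite}
 \sum_{\mathbf i}c_{\mathbf i}S_{\mathbf i}(t)
 =\sum_{\mathbf a}P_{\mathbf a}(x(0),x(t))\,J_{\mathbf a}(t).
\end{equation}

Now evaluate on solutions of \eqref{eq:frozen}. We work in the field of
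meromorphic germs in $(t,x(0),w(0))$ at a point with $t=0$ and $r(0)>0$.
Composition with the flow embeds $F$ in this field and turns $\xi$ into $d/dt$.
The kernel of $d/dt$ is a field containing $C$ and the coordinates of $x(0)$.
Let $(\varepsilon_\lambda)$ be a basis of it over $C$. Put
$f_a=\omega_a(w)\in F$. By Proposition~\ref{prop:prim}, no nontrivial
$C$-linear combination of the $f_a$ lies in $\xi F$.

We claim that the products $\varepsilon_\lambda J_{\mathbf a}$ are linearly
independent over $F$. Otherwise take a nontrivial relation
$\sum u_{\lambda,\mathbf a}\varepsilon_\lambda J_{\mathbf a}=0$ whose greatest
word length $n$ is minimal, and which has the fewest terms of that length.
Normalize one coefficient of length $n$ to $1$. The derivative of the relation
has fewer terms of length $n$, so it is trivial:
\[
 \xi u_{\lambda,\mathbf a}+\sum_au_{\lambda,\mathbf aa}f_a=0
 \qquad\text{for all }\lambda,\mathbf a .
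\]
Thus the coefficients of length $n$ lie in $C$. If $n=0$, this contradicts the
choice of the $\varepsilon_\lambda$. If $n\ge1$, one of the equations of length
$n-1$ places a nontrivial $C$-combination of the $f_a$ in $\xi F$. This proves
the claim.

Each $P_{\mathbf a}(x(0),x(t))$ is an $F$-combination of the
$\varepsilon_\lambda$. Since \eqref{eq:rewrite} vanishes, the claim shows that
each of them is the zero germ. As $x(t)=x(0)+tw(0)+O(t^2)$, the pairs
$(x(0),x(t))$ cover an open set. So every $P_{\mathbf a}$ is the zero
polynomial, and $\sum c_{\mathbf i}S_{\mathbf i}$ vanishes on all smooth paths.
Take a smooth parametrization of the polygon with successive increments
$\tau_1e_{i_1},\dots,\tau_ne_{i_n}$. On this path the coefficient of
$\tau_1\cdots\tau_n$ is $c_{i_1\dots i_n}$, which must therefore be zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
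\begin{proof}
Part (b) follows from Proposition~\ref{prop:type} and Theorem~\ref{thm:fool}.
For (a), suppose a model without $\Ord$ passes an irrational exponent or
infinitely many exponents. Take $\beta$ from Lemma~\ref{lem:weights}. By
Lemma~\ref{lem:defect}, there are an entry $R_*$ of $R$ and a least $n\ge1$ for
which the numbers
\[
 c_{\mathbf i}=X_{i_1}\cdots X_{i_n}R_*(\theta_0),\qquad i_1,\dots,i_n\le q,
\]
are not all zero. Let $A$ be the Gram matrix of $X_1,\dots,X_q$ at $\theta_0$.

Fix $r^0\in(0,\infty)^q$ and $w^0\in\R^q$. In \eqref{eq:weighted}, take
$g_i=-\epsilon w_i^0$ and $\eta_i=1/(\epsilon r_i^0)$ for $i\le q$, and
$g_i=\eta_i=0$ for $i>q$. Then
\[
 \dot\theta=\epsilon\sum_{i\le q}u_i^\epsilon X_i(\theta),\qquad
 u_i^\epsilon=w_i^0\Bigl(1+\frac{\phi_i(\theta)}{\epsilon r_i^0}\Bigr)^\beta .
\]
In the variable $(\theta-\theta_0)/\epsilon$, this equation extends
analytically to $\epsilon=0$. On a short fixed time interval, $u^\epsilon$
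therefore converges uniformly to the function $w$ determined by
\[
 \dot x=w,\qquad w_i=w_i^0\bigl((Ax)_i/r_i^0\bigr)^\beta,\qquad Ax(0)=r^0 .
\]
This is the general solution of \eqref{eq:frozen} with $r(0)>0$.

Apply the fundamental theorem of calculus $n$ times. By the minimality of $n$,
\[
 R_*(\theta(t))=\epsilon^n\sum_{\mathbf i}\int_{0<t_1<\dots<t_n<t}
 u^\epsilon_{i_1}(t_1)\cdots u^\epsilon_{i_n}(t_n)\,
 (X_{i_1}\cdots X_{i_n}R_*)(\theta(t_1))\,dt_1\cdots dt_n .
\]
The left side is zero by Lemma~\ref{lem:weights}. Dividing by $\epsilon^n$ and
letting $\epsilon\to0$ gives $\sum c_{\mathbf i}S_{\mathbf i}(t)=0$. This
contradicts Theorem~\ref{thm:indep}. The stated equivalence follows from (a)
and (b).
\end{proof}

\section{Proofs for families of finite type}

\subsection{Proof of Proposition~\ref{prop:type}}\label{pf:type}
\begin{proof}
For a finite union, intersect the balls and add the spaces of forms. The form
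$f_{z_2}\,dz_1-f_{z_1}\,dz_2$ annihilates the gradient curves of $f$. If this
form is zero, then $dz_1$ annihilates them. So for a linear space of losses we
may take the span of these forms and $dz_1$.

For $f_{s,y}$, put $r=z-y$, so that $\dot r_i=-|r_i|^{s-2}r_i$. If $s=2$, the
curve is straight and a nonzero constant form annihilates it. Let $s=2+a/b$
with positive integers $a,b$. If some $r_i(0)=0$, use $dz_i$. Otherwise
\[
 |r_i(t)|^{-a/b}=|r_i(0)|^{-a/b}+at/b ,
\]
so $r_i^{-a}$ is a polynomial in $t$ of degree $b$. The $(2b+1)^2$ functions
$r_1^{-aj}r_2^{-al}$, $0\le j,l\le2b$, are polynomials in $t$ of degree at most
$4b^2$. They are therefore linearly dependent. Clearing denominators gives a
nonconstant polynomial $P(z_1,z_2)$ of degree at most $4ab$ that vanishes on
the curve. Then $dP\ne0$ annihilates the curve and has bounded degree.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fool}}\label{pf:fool}
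\begin{proof}
Add $dz_1$ and $dz_2$ to $V$. We may then assume that $\F$ contains all linear
losses. Let $\omega_1,\dots,\omega_N$ be a basis of $V$.

\emph{Step 1: a determinant that vanishes on all tested paths.}
The evaluations $\omega\mapsto\omega_z(v)$ with $z\in B$, $z_1>0$ and $v_1=1$
span $V^*$, by analyticity. Choose a basis among them, perturbing the points so
that their first coordinates are distinct. Join these points, with these
velocities, by a smooth curve $\gamma$ in $B$ with $\gamma(0)=0$ and
$\gamma_1(t)=t$. After a $\mathcal C^1$ approximation, $\gamma$ is polynomial
and the functions $\omega_a(\dot\gamma(t))$ are still linearly independent.
They are analytic, so they are independent on every subinterval. Define
analytic functions on $B$ by
\[
 u_a(z)=(\omega_a)_z\bigl(\dot\gamma(z_1)\bigr).
\]

Let $\zeta_1,\dots,\zeta_n$ be a basis of the span of the forms $u_a\omega_b$.
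A curve $(z,m)$ in $B\times\R^n$ is \emph{horizontal} if
$\dot m_j=\zeta_j(\dot z)$ for all $j$. On horizontal curves from the origin,
$\int u_a\omega_b$ equals a fixed linear function $G_{ab}(m)$. Put
$\rho=\det G(m)$. If $\sum c_b\omega_b$ annihilates $\dot z$, then $Gc=0$.
Hence $\rho=0$ on the horizontal lift of the gradient curve of every $f\in\F$.
On the lift of $\gamma$, $G$ is the Gram matrix in $L^2[0,t]$ of independent
functions. There $\rho>0$ for $t>0$.

\emph{Step 2: a Euclidean model.}
Near the origin of $B\times\R^n$, take the analytic metric
\[
 \frac{dz_1^2}{1+\rho}+\sum_{i\ge2}dz_i^2+\sum_j(dm_j-\zeta_j)^2 .
\]
The gradients of the $z_i$ span the horizontal space and have Gram matrix
$I_d+\rho\,e_1e_1^T$. By the Janet--Cartan theorem, every analytic Riemannian
manifold has a local analytic isometric embedding in a Euclidean space
\cite[Chapter~1]{hanhong}. Let $\mathcal N\subset\R^D$ be the embedded
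neighborhood, and let $\theta_0$ be the image of the origin. Extend $z$ and
$\rho$ to a tubular neighborhood $U$, constantly along normals, and call the
extension of $z$ $\phi$.

On $\mathcal N$, the Euclidean gradients of the $\phi_i$ equal the intrinsic
gradients of the $z_i$. So $\mathcal N$ is invariant, and
$M=I_d+\rho\,e_1e_1^T$ on it. For $f\in\F$, the lifted gradient curve has
$\rho=0$ and therefore solves \eqref{eq:flow}. By uniqueness, $M=I_d$ along the
trajectory of $f$.

Suppose $\Ord$ held. The linear losses would force $K=I_d$ near $0$. The lift
of $\gamma$ solves $\dot\theta=-D\phi^Tg(t)$ for an analytic control $g$, and
its output is a regular embedded arc. Every smoothly controlled path whose
output is an extendable regular embedded compact arc is a trajectory of a
global smooth loss \cite[Lemma~2.3]{tao}. Since $M\ne I_d$ on this path for
small $t>0$, property $\Ord$ fails. For later use, note that this model has
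$q=d$ and $p\le d+n$.

\emph{Step 3: full Lie rank.}
Let $l\ge1$ be the order of vanishing of $\rho$ at $t=0$ along the lift of
$\gamma$. Consider $\phi'=\phi+\rho^{l+2}\psi$, with $\psi:\R^D\to\R^d$
polynomial. The $1$-jets of $\phi'$ and $\phi$ agree on $\{\rho=0\}$, so the
tested trajectories and their mobilities are unchanged. Their $(l+1)$-jets
agree at $\theta_0$, so under the control $g$ the $l$-jets in $t$ of the output
and of $M$ are unchanged. Hence $\Ord$ still fails. It remains to choose $\psi$
so that the orbit of $\theta_0$ has nonempty interior.

Let $\theta_1$ be the point of the lift of $\gamma$ at a small time $t_1>0$.
Take orthonormal coordinates $v$ centered at $\theta_1$, with the first axis
along $\nabla\phi_1(\theta_1)$. Let $\phi^*$ be the affine approximation of
$\phi$ at $\theta_1$, with $\sum_{j=2}^Dv_1^jv_j$ added to its second
component. Then $\nabla\phi_1^*$ is a nonzero constant multiple of
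$\partial_{v_1}$, and for $2\le j\le D$,
\[
 \operatorname{ad}_{\partial_{v_1}}^j\nabla\phi_2^*\in
 j!\,\partial_{v_j}+
 \operatorname{span}(\partial_{v_1},\partial_{v_{j+1}},\dots,\partial_{v_D}).
\]
So $\phi^*$ has Lie rank $D$ everywhere.

Put $\tilde\phi=\phi+\chi(v/\epsilon)(\phi^*-\phi)$, where the cutoff $\chi$
equals $1$ on the unit ball. Its gradient fields differ from those of $\phi$ by
$O(\epsilon)$, and only within distance $O(\epsilon)$ of $\theta_1$. Under the
control $g$, the path is thus unchanged until time $t_1-O(\epsilon)$, and at
time $t_1$ it is within $O(\epsilon^2)$ of $\theta_1$. For small $\epsilon$ it
ends in the ball where $\tilde\phi=\phi^*$. By Chow's theorem, we can append
finitely many flows of the fields $\pm\nabla\tilde\phi_i$ so that the endpoint
has rank $D$ as a function of their durations.

Since $\rho(\theta_1)>0$, we have $\tilde\phi=\phi+\rho^{l+2}\tilde\psi$ with
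$\tilde\psi$ smooth. Approximate $\tilde\psi$ in $\mathcal C^2$, on a compact
neighborhood of the whole path, by a polynomial $\psi$. The endpoint rank
persists. By Nagano's theorem, $\phi'$ has Lie rank $D$ at $\theta_0$. After
shrinking $U$, it is a submersion with Lie rank $D$ throughout $U$.
\end{proof}

\section{Proof for polynomial losses}

\subsection{Proof of Theorem~\ref{thm:degree}}\label{pf:degree}
\begin{proof}
\emph{Upper bound.} Let $k=2j+1$ and assume $\Ord_{\Pol_k}$. Normalize
$z_0=0$. The linear losses give $K=M\circ\sigma$ near $z_0$ in $\Sigma$. After
shrinking $U$, the defect $R$ therefore vanishes on all tested trajectories. By
Lemma~\ref{lem:defect}, it suffices to show that these trajectories cover an
open subset of $L$.

We use only polynomials in $z=(\phi_1,\dots,\phi_q)$, which are coordinates on
$\Sigma$. Their trajectories satisfy $\dot z=-\widehat K(z)\nabla f(z)$, where
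$\widehat K$ is the leading $q\times q$ block of $K$. It is analytic and
positive definite.

\emph{Step 1: interpolation along a curve.}
Call a polynomial curve $\gamma$ of degree at most $h+1$, with $\gamma(0)=0$,
\emph{good} if $f\mapsto f\circ\gamma$ maps $\Pol_j$ onto $\R[t]/(t^{h+2})$.
This is an open condition, and it forces $\dot\gamma(0)\ne0$. The Taylor
polynomial of $(e^{\lambda_it}-1)_{i\le q}$ is good if the $\lambda_i$ are
rationally independent. Indeed, $\Pol_j$ then restricts to the span of
$\binom{q+j}q\ge h+2$ distinct exponentials, whose jets form a Vandermonde
matrix.

Fix a good $\gamma$, and let $\mathcal I$ be the ideal of polynomials that
vanish on it modulo $t^{h+2}$. Each monomial of degree $j+1$ is congruent to an
element of $\Pol_j$. By induction on the degree, $\mathcal I$ is generated by
$\mathcal I\cap\Pol_{j+1}$. The gradients at $0$ of the elements of
$\mathcal I$ fill $\dot\gamma(0)^\perp$, as one sees by writing $\gamma$ as a
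graph over its tangent line. Hence there are
$Q_1,\dots,Q_{q-1}\in\mathcal I\cap\Pol_{j+1}$ with independent gradients at
$0$.

Put $u=-\widehat K(\gamma)^{-1}\dot\gamma$. Choose $f_0\in\Pol_j$ with
$f_0(\gamma)\equiv\int_0^tu\cdot\dot\gamma$ modulo $t^{h+2}$. Over the ring
$\R[t]/(t^{h+1})$, the vector $u-\nabla f_0(\gamma)$ is orthogonal to
$\dot\gamma$, and the $\nabla Q_a(\gamma)$ form a basis of the vectors
orthogonal to $\dot\gamma$. So there are $f_a\in\Pol_j$ such that
\[
 f=f_0+\sum_af_aQ_a\in\Pol_k\qquad\text{satisfies}\qquad
 \nabla f(\gamma)\equiv u\pmod{t^{h+1}} .
\]
The trajectory of this $f$ is $z(t)=\gamma(t)+O(t^{h+2})$.

\emph{Step 2: free jets at a positive time.}
By Step 1, the image of $f\mapsto(z'(0),\dots,z^{(h+1)}(0))$ on $\Pol_k$
contains an open set. By Sard's theorem, this map is a submersion at some
$f_*$. Up to constant factors, it gives the $h$-jet of $z(t)/t$ at $t=0$. For
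$t>0$, the $h$-jets of $z(t)/t$ and $z(t)$ are related by an invertible linear
map. Hence
\[
 \mathcal J(f,t)=\bigl(z(t),z'(t),\dots,z^{(h)}(t)\bigr)
\]
has rank $q(h+1)$ on a nonempty open set $\mathcal O$ of pairs $(f,t)$ with $f$
near $f_*$ and $t>0$ small.

\emph{Step 3: the endpoints have full rank.}
Shrink $\mathcal O$ so that the endpoint map $(f,t)\mapsto\theta_f(t)$ is a
submersion onto an embedded manifold $\mathcal N\subset L$. Suppose that
$\dim\mathcal N<p$. Let $H_1,\dots,H_q$ be the frame of
$\operatorname{span}(X_1,\dots,X_q)$ dual to $dz_1,\dots,dz_q$, so that
$\dot\theta=\sum_i\dot z_iH_i$. These fields cannot all be tangent to
$\mathcal N$, since their Lie algebra spans $TL$. After shrinking again and
renumbering, there is a smooth function $\lambda$ that vanishes on $\mathcal N$
and has $H_1\lambda\ne0$. Differentiating $\lambda(\theta_f(t))=0$ gives
\[
 \dot z_1=-\sum_{i\ge2}\frac{H_i\lambda}{H_1\lambda}(\theta)\,\dot z_i
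 \qquad\text{on }\mathcal O .
\]
Repeated differentiation expresses $\mathcal J$ as a smooth function of
$\theta\in\mathcal N$ and of the $(q-1)h$ numbers $z_i^{(l)}$ with $i\ge2$ and
$1\le l\le h$. Thus
\[
 q(h+1)\le\dim\mathcal N+(q-1)h ,
\]
so $\dim\mathcal N\ge q+h\ge p$, a contradiction. Hence $\mathcal N$ is open in
$L$.

\emph{Lower bound.} Apply Steps 1 and 2 of Appendix~\ref{pf:fool} with $d=q$,
$\F=\Pol_k$ and $V=\Pol_{k-1}\,dz_1+\Pol_{k-1}\,dz_2$. Each form $u_a\omega_b$
has two coefficients, both in $\Pol_{2k-2}+\dot\gamma_2(z_1)\Pol_{2k-2}$. So
there is a nonclosed model that passes $\Pol_k$ and has
\[
 p-q\le4\binom{q+2k-2}q<\binom{q+4k-2}q .
\]
The last inequality holds because the ratio of the two binomial coefficients is
$\prod_{i=1}^q\frac{4k-2+i}{2k-2+i}$. Its first factor exceeds $2$, its second
equals $2$, and the others exceed $1$. If $k\le(j+1)/4$, then $4k-2\le j-1$,
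and the minimality of $j$ gives $\binom{q+4k-2}q\le h+1$. Then $p-q\le h$, so
degree $k$ does not suffice.
\end{proof}

\end{document}
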